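\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathrm{Neighbor}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par}

\title{A Short Proof of the Regret Bound for Hierarchical Unimodal
Thompson Sampling with a Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Liu, Shi and Li state a logarithmic regret bound for UTSCG, a Thompson
Sampling algorithm for clustered Gaussian arms with unimodal means. We give a
short, self-contained proof, with the same constant $18$ and a remainder that
does not grow with the horizon. Shifting a Gaussian density replaces the usual
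anti-concentration estimate, and the signs of three Gaussian samples control
the time spent with a wrong leader. The statement needs one correction. It holds
for reward variances up to $1$ if samples are centered at the posterior mean,
and up to $1/2$ if they are centered at the empirical mean, as in the original
pseudocode. Neither threshold can be raised. For arbitrary variances the bound
holds outside an event of arbitrarily small probability.
\end{abstract}

\section{Introduction}
A learner who observes options through Gaussian noise pays for each comparison
by playing the inferior option many times. Known structure can reduce the number
of comparisons. Zhao, Liu, Shi and Li \cite{ZLSL} consider arms that come in
clusters, with means rising to a single peak in each cluster. They have two
applications in mind.

\head{Example 1: mmWave communications.} A carrier frequency is a cluster, its
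beams are the arms, and the reward is a noisy signal strength.

\head{Example 2: Portfolio selection.} A market is a cluster, its portfolios are
the arms, and the reward is a one-period return.

\medskip
Their algorithm UTSCG samples a cluster and then samples an arm near the current
leader of that cluster. Their main result \cite[Theorem 3]{ZLSL} says that only
the suboptimal clusters and the neighbors of the best arm contribute logarithmic
regret. We give a short proof of this result and of their Theorems 1 and 2.

One correction is unavoidable. The text of \cite[Section 3]{ZLSL} takes rewards
of variance $1$ and describes the sampling distribution as the posterior. After
$s$ rewards with sum $S$, the posterior mean is $S/(s+1)$, but the pseudocode
uses $S/s$. With the posterior mean, we prove the theorem as stated for these
rewards. \emph{With $S/s$ and variance $1$, the theorem is false}: the expected
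regret can be at least $T^{1/2-o(1)}$. Our proof covers both updates, each up to
the largest variance for which the theorem holds.

Section 2 fixes the model. Sections 3--5 state the bounds for the three
algorithms of \cite{ZLSL}, Section 6 tests the hypotheses, and Section 7
concludes. Complete proofs are in the appendices. The main theorem needs only
Appendices A, B and D.

\subsection{Related Work}
\subsubsection{Bandits with hierarchical structures}
Carlsson, Dubhashi and Johansson \cite{CDJ} analyze two-level Thompson Sampling
for Bernoulli arms under strong dominance. The rewards of a cluster drift as the
inner algorithm learns, so they compare it with a stationary problem. The
argument in \cite{ZLSL} follows this plan and imports its single-level estimates
from Agrawal and Goyal \cite{AG}.

We take two ideas from \cite{AG} and reprove them: splitting rounds at two
thresholds, and charging rounds with low samples to plays of a good arm through
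an odds ratio. General versions appear in \cite[Theorem 1]{Giro} and
\cite[Chapter 36]{LS}. The hard step in this approach is to bound the expected
odds, usually by integrating a Gaussian tail lower bound. Baudry, Suzuki and
Honda \cite{BSH} simplify the analysis by modifying the algorithm. We keep the
algorithm and bound the odds by a sum of exponentials, in the spirit of the
method of mixtures \cite{Robbins}.

\subsubsection{Unimodal bandits}
Splitting the regret according to the leader, and comparing a wrong leader with
a better neighbor, go back to Combes and Proutiere \cite{CP}. Paladino et al.\
\cite{PTRG} brought this approach to Thompson Sampling. The Bernoulli analysis
of Trinh et al.\ \cite{TKVC} uses forced plays of the leader and a polynomial
lower bound on the plays of its best neighbor. Saber, M\'enard and Maillard
\cite{SMM} dispense with forced plays for index policies. Yang et al.\
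\cite{Yang} study Thompson Sampling without them, and \cite{ZLSL} takes its bound
on wrong leaders from that work. Wang \cite{Wang} recently obtained almost sure
unimodal asymptotics for a different posterior. We use none of these regret
bounds.

\subsection{Main Contributions}
\begin{enumerate}
\item We bound the expected odds using only a moment generating function
(Lemma 1). The rewards need not be independent or identically distributed, so
one argument serves for both arms and clusters. It needs no Gaussian tail lower
bound, no stationary comparison and no analysis inside suboptimal clusters.
\item We show that a round with a wrong leader is, with probability at least
$1/8$, a round already counted by Lemma 1. This observation (Lemma 3) is all that
unimodality requires.
\item We find the largest reward variance for which the bounds hold, and show
what remains true beyond it.
\end{enumerate}

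\section{System Model}
\subsection{Gaussian Arms}
There are $n\ge2$ arms, partitioned into clusters. In round $t$ the agent plays
an arm $i(t)$ and receives a fresh reward with law
$N(\mu_{i(t)},\sigma_{i(t)}^2)$. The arm $i^*$ with the largest mean is unique,
and $C^*$ is its cluster.

\subsection{Regret Minimization}
Put $\Delta_i=\mu_{i^*}-\mu_i$, $D_{\max}=\max_i\Delta_i^2$ and
$R(T)=\sum_{t\le T}\Delta_{i(t)}$. Then $\E[R(T)]$ is $T\mu_{i^*}$ minus the
expected total reward. We write $\#\{\cdots\}$ for the number of rounds $t\le T$
with a given property.

\subsection{Arm Configurations}
An \emph{option} is an arm or a cluster. Let $\lo_j$ and $\hi_j$ be the smallest
and largest arm means in option $j$; for an arm, both equal $\mu_j$. As in
\cite{ZLSL}, for a cluster $C$ let
\[
\Delta_C=\mu_{i^*}-\lo_C,\qquad \Delta'_C=\lo_{C^*}-\hi_C .
\]

\subsubsection{Unimodality}
The arms of a cluster are arranged on a line, and $\Nb(i)$ consists of the at
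most two arms adjacent to $i$. A cluster is \emph{unimodal} if its means increase
to a peak and then decrease, where the peak may be an endpoint. Monotonicity is
strict, as in \cite{CP,TKVC,Yang}; Section 6 shows that it has to be.

\section{Thompson Sampling with Gaussian Prior}
Let $N_j(t)$ be the number of times option $j$ is selected in the first $t$
rounds, and let $S_{j,s}$ be the sum of its first $s$ rewards. Its \emph{center}
is $\hat\mu_j(t)=m_{j,N_j(t)}$, where $m_{j,0}=0$ and one of the following rules
is used for $s\ge1$:
\begin{equation}\tag{V}
\begin{array}{lll}
\text{posterior rule:}& m_{j,s}=S_{j,s}/(s+1),&\text{with all }\sigma_i^2\le1;\\[2pt]
\text{empirical rule:}& m_{j,s}=S_{j,s}/s,&\text{with all }\sigma_i^2\le1/2.
\end{array}
\end{equation}
The variance condition in (V) is in force except in Section 6 and its proofs.
The \emph{sample} of $j$ in round $t$ is
\[
\eta_j(t)=\hat\mu_j(t-1)+\frac{Z_j(t)}{\sqrt{N_j(t-1)+1}},
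\]
where the $Z_j(t)$ are fresh independent standard normal variables. In a
\emph{draw}, some options are \emph{offered} before their samples are seen, and
the one with the largest sample is \emph{selected}. The algorithm TSG makes one
draw per round, offers every arm, and plays the selected arm. The two algorithms
below make a draw among clusters and then a draw among arms. Lemma 1 applies to
all three. Set
\[
B=\exp\Big(\max_i\mu_i^2/2\Big),\qquad
c(\eps)=\frac{2B}{\eps^2}+\frac{4B}{\eps^4}.
\]

\head{Lemma 1.} For every option $j$ and every $\eps>0$:
\begin{enumerate}
\item[(a)] $\E\,\#\{j\text{ is selected and }\hat\mu_j(t-1)>\hi_j+\eps\}\le 2B/\eps^2$.
\item[(b)] $\E\,\#\{j\text{ is offered and all samples in its draw are at most }\lo_j-2\eps\}\le 4B/\eps^4$.
\item[(c)] If $j'$ is an option with $g=\lo_{j'}-\hi_j>3\eps$, then
\[
\E\,\#\{j\text{ is selected in a draw that offers }j'\}
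\le\frac{2\log T}{(g-3\eps)^2}+1+c(\eps).
\]
\end{enumerate}

\head{Proof outline for Lemma 1:} Part (a) is a Chernoff bound. For (b), we tile
the half-line below the threshold by translates of one interval above it. Each
translation multiplies the sampling density by an exponential in the center,
whose mean is bounded as in (a). Part (c) follows from the other two. See
Appendix B.

\medskip
We use (c) with $\eps=2g/9$. Its right side is then
\begin{equation}\label{H}
H(g)=\frac{18\log T}{g^2}+1+c(2g/9)=\frac{18\log(D_{\max}T)}{g^2}+O(1).
\end{equation}
As in \cite{ZLSL}, implied constants may depend on the instance but not on $T$.
In Theorems 1--3 they depend only on $\max_i|\mu_i|$ and on the smallest gap used
in the proof.

\head{Theorem 1.} TSG satisfies
\[
\E[R(T)]\le\sum_{i\ne i^*}\frac{18\log(D_{\max}T)}{\Delta_i}+O(n).
\]

\head{Proof outline for Theorem 1:} Every draw offers $i^*$, so Lemma 1(c)
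applies. See Appendix C.

\section{Thompson Sampling with Clustered Arms (TSCG)}
In each round TSCG first offers all clusters and selects $C(t)$. It then offers
all arms of $C(t)$ and plays the selected arm $i(t)$. The reward is credited to
both $C(t)$ and $i(t)$.

\head{Assumption 1} (Strong dominance). $\Delta'_C>0$ for every $C\ne C^*$.

\head{Lemma 2.} Under Assumption 1, $\E[N_C(T)]\le H(\Delta'_C)$ for every
$C\ne C^*$.

\head{Theorem 2.} Under Assumption 1, TSCG satisfies
\[
\E[R(T)]\le\sum_{C\ne C^*}\frac{18\log(D_{\max}T)}{(\Delta'_C)^2}\Delta_C
+\sum_{i\in C^*\setminus\{i^*\}}\frac{18\log(D_{\max}T)}{\Delta_i}+O(n).
\]

\head{Proof outline for Lemma 2 and Theorem 2:} Apply Lemma 1(c) once at each
level. See Appendix C.

\section{Unimodal Thompson Sampling with Clustered Arms (UTSCG)}
UTSCG differs from TSCG only in the second draw. The \emph{leader} $L(t)$ is an
arm of $C(t)$ with the largest center $\hat\mu_i(t-1)$. Ties may be broken in any
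way before the arm samples are seen. Only $L(t)$ and its neighbors are offered.

\head{Assumption 2} (Unimodality). Every cluster is unimodal.

\medskip
We use only one consequence: each $i\in C^*\setminus\{i^*\}$ has a neighbor $i^+$
with $\delta_i=\mu_{i^+}-\mu_i>0$.

\head{Lemma 3.} Under Assumption 2, $\E\,\#\{L(t)=i\}\le8\,c(\delta_i/3)$ for
every $i\in C^*\setminus\{i^*\}$.

\head{Theorem 3.} Under Assumptions 1 and 2, UTSCG satisfies
\[
\E[R(T)]\le\sum_{C\ne C^*}\frac{18\log(D_{\max}T)}{(\Delta'_C)^2}\Delta_C
+\sum_{i\in\Nb(i^*)}\frac{18\log(D_{\max}T)}{\Delta_i}+O(n).
\]

\head{Remark.} The bound in \cite[Theorem 3]{ZLSL} has the same two sums and the
remainder $o(\log T)+O(n)+F$, where $F$ does not depend on $T$. Our remainder is
bounded in $T$, so Theorem 3 implies that bound. Taking $\eps$ to be a smaller
fraction of $g$ in \eqref{H} replaces $18$ by any constant greater than $2$, in
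all three theorems.

\head{Proof outline for Lemma 3 and Theorem 3:} If a wrong leader has a high
center, it is selected with probability at least $1/8$, and Lemma 1(a) counts the
round. If it has a low center, all samples are low with probability at least
$1/8$, and Lemma 1(b), applied to its better neighbor, counts the round.
Lemma 1(c) covers the rest of the regret. See Appendix D.

\section{Testing the Hypotheses}
\subsection{Reward Variance}
Thompson Sampling is known to incur polynomial expected regret when it
underestimates the noise \cite{HT,FG1}. That mechanism gives the exact thresholds
here.

\head{Proposition 1.} Take one cluster with two arms, of laws $N(2,\sigma^2)$ and
$N(1,\sigma^2)$. Suppose that $\sigma^2>1$ under the posterior rule, or that
$\sigma^2>1/2$ under the empirical rule. Then all three algorithms have
$\E[R(T)]\ge T^{\alpha-o(1)}$ for some $\alpha>0$. For the empirical rule with
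$\sigma^2=1$, one can take $\alpha=1/2$.

\medskip
This instance satisfies Assumptions 1 and 2. The failure comes from rare events,
as the next result shows. Related almost sure results for ordinary Thompson
Sampling are in \cite{FG2}.

\head{Proposition 2.} Take either rule and arbitrary variances. For each of the
three algorithms and each $\beta>0$ there is an event $G$, not depending on $T$,
with $\P(G)\ge1-\beta$ and the following property. The corresponding theorem
holds for $\E[R(T)\mathbf 1_G]$, with $O(n)$ replaced by a constant depending on
$\beta$ and the instance.

\medskip
Both propositions are proved in Appendix E.

\subsection{Equal Neighboring Means}
Take one cluster with means $(0,0,12)$ and variances $1/2$, and break ties for
the leader by lowest index. Generate each arm's rewards in advance. Suppose that
the first $t$ partial sums are positive for arm 1 and negative for arm 2. Then
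arm 1 leads through round $t$, so arm 3 is not offered. By Sparre Andersen's
theorem \cite[Chapter XII]{Feller}, a random walk with continuous symmetric steps
stays positive for $t$ steps with probability
$\binom{2t}{t}4^{-t}\ge1/(2\sqrt t)$. Hence
$\E[R(T)]\ge\sum_{t\le T}12/(4t)\ge3\log T$, whereas the leading term in
Theorem 3 is $1.5\log T$. So unimodality must be read strictly.

\section{Discussions}
The proof of Theorem 3 uses the reward distributions only through Fact 1 below,
so it also covers sub-Gaussian rewards whose variance proxies satisfy (V). It
needs unimodality only in $C^*$. The line may be replaced by a graph of maximum
degree $d$ in which every suboptimal arm of $C^*$ has a better neighbor; the
factor $8$ then becomes $2^{d+1}$. We have not tried to optimize the remainder.

\appendix
\section{Definitions}
The \emph{past} of a draw is everything determined before its samples are seen.
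It includes the offered set and, for an arm draw, the selected cluster and the
leader. Given the past, the offered samples are independent. We use the
elementary bounds
\begin{equation}\label{elem}
\P(Z_j(t)>x)\le e^{-x^2/2}\quad(x\ge0),\qquad
\sum_{r\ge1}e^{-r\eps^2/2}=\frac1{e^{\eps^2/2}-1}\le\frac2{\eps^2}.
\end{equation}
Fix $T$ and an option $j$. So that $m_{j,s}$ is defined for every $s$, continue
the rewards of $j$ after round $T$ with fresh rewards from a fixed arm of $j$.

\head{Fact 1.} For $s\ge0$, $r=s+1$ and $u\ge0$,
\[
\E\,e^{ru(m_{j,s}-\hi_j)}\le Be^{ru^2/2},\qquad
\E\,e^{ru(\lo_j-m_{j,s})}\le Be^{ru^2/2}.
\]

\noindent\emph{Proof.} Let $\sigma=\max_i\sigma_i$. Given everything that
precedes it, including the choice of arm, each reward of $j$ is Gaussian with
mean at most $\hi_j$ and variance at most $\sigma^2$. Conditioning successively
gives
\[
\E\,e^{\lambda(S_{j,s}-s\hi_j)}\le e^{s\sigma^2\lambda^2/2}\qquad(\lambda\ge0).
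\]
Under the posterior rule, or if $s=0$, we have
$r(m_{j,s}-\hi_j)=(S_{j,s}-s\hi_j)-\hi_j$. Take $\lambda=u$ and use
$-u\hi_j\le(u^2+\hi_j^2)/2$. Under the empirical rule with $s\ge1$, take
$\lambda=ru/s$ and use $r\sigma^2/s\le1$. This proves the first bound. Negating
the rewards gives the second. \done

\section{Proof of Lemma 1}
Write $m_s=m_{j,s}$ and $r=s+1$. For each $s$, there is at most one round in
which $j$ is selected with $N_j(t-1)=s$.

\head{Part (a).} The count is at most $\sum_{s\ge0}\mathbf 1\{m_s>\hi_j+\eps\}$.
Markov's inequality and Fact 1 with $u=\eps$ give
$\P(m_s>\hi_j+\eps)\le Be^{-r\eps^2/2}$. Now sum using \eqref{elem}.

\head{Part (b).} Put $y=\lo_j-2\eps$. Let $f_s$ be the density of $N(m_s,1/r)$,
and define the odds
\[
\rho_s=\int_{-\infty}^y f_s\Big/\int_y^\infty f_s .
\]
Condition on the past of a draw that offers $j$, with $N_j(t-1)=s$. Let $q$ be
the probability that all other samples in the draw are at most $y$. Under this
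conditioning,
\[
\P(\text{all samples}\le y)=q\,\P(\eta_j(t)\le y)
=\rho_s\,q\,\P(\eta_j(t)>y)\le\rho_s\,\P(j\text{ is selected}).
\]
The expected count in (b) is therefore at most
\begin{equation}\label{odds}
\E\sum_{t\le T}\rho_{N_j(t-1)}\mathbf 1\{j\text{ is selected in round }t\}
\le\sum_{s\ge0}\E\rho_s .
\end{equation}
Let $I=(y,y+\eps]$. The translates $I-k\eps$, $k\ge1$, partition $(-\infty,y]$.
For $\theta\in I$ we have $\theta\le\lo_j-\eps$, and so
\[
\frac{f_s(\theta-k\eps)}{f_s(\theta)}
=e^{rk\eps(\theta-m_s)-rk^2\eps^2/2}
\le e^{-rk\eps^2}\,e^{rk\eps(\lo_j-m_s)-rk^2\eps^2/2}.
\]
The right side does not depend on $\theta$, so it also bounds
$\int_{I-k\eps}f_s\big/\int_If_s$. By Fact 1 with $u=k\eps$, its mean is at most
$Be^{-rk\eps^2}$. Since $\rho_s\le\sum_{k\ge1}\int_{I-k\eps}f_s\big/\int_If_s$
and $rk\ge(r+k)/2$, we obtain
\[
\sum_{s\ge0}\E\rho_s\le B\sum_{r,k\ge1}e^{-rk\eps^2}
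\le B\Big(\sum_{r\ge1}e^{-r\eps^2/2}\Big)^2\le\frac{4B}{\eps^4}.
\]

\head{Part (c).} Discard the rounds counted by (a) for $j$ or by (b) for $j'$.
Their expected number is at most $c(\eps)$. In each remaining round counted by
(c), $j$ has the largest sample, so $\eta_j(t)>\lo_{j'}-2\eps$, while
$\hat\mu_j(t-1)\le\hi_j+\eps$. Hence
\[
Z_j(t)>(g-3\eps)\sqrt{N_j(t-1)+1}.
\]
Either $Z_j(t)>\sqrt{2\log T}$, or $N_j(t-1)+1<2\log T/(g-3\eps)^2$. By
\eqref{elem}, the first happens in at most one round in expectation. The second
holds for at most $2\log T/(g-3\eps)^2$ selections of $j$. \done

\section{Proofs of Theorem 1, Lemma 2 and Theorem 2}
In TSG every draw offers $i^*$. Lemma 1(c) gives $\E[N_i(T)]\le H(\Delta_i)$ for
$i\ne i^*$. Multiplying by $\Delta_i$ and summing proves Theorem 1.

Every cluster draw offers $C^*$, so Lemma 2 is Lemma 1(c) with $(j,j')=(C,C^*)$.

In TSCG every draw among the arms of $C^*$ offers $i^*$, so
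$\E[N_i(T)]\le H(\Delta_i)$ for $i\in C^*\setminus\{i^*\}$. A round in a cluster
$C\ne C^*$ costs at most $\Delta_C$. Together with Lemma 2 and \eqref{H}, this
proves Theorem 2. \done

\section{Proofs of Lemma 3 and Theorem 3}
\head{Lemma 3.} Put $\eps=\delta_i/3$ and $y=\mu_i+\eps=\mu_{i^+}-2\eps$.
Condition on the past of an arm draw with $L(t)=i$. At most three arms are
offered, $i^+$ is among them, and none has a larger center than $i$. Each sign
pattern of their variables $Z$ has probability at least $1/8$.
\begin{itemize}
\item Suppose $\hat\mu_i(t-1)>y$. If $Z_i(t)$ is positive and the others are
negative, then $i$ is selected, and the round is counted by Lemma 1(a) for $i$.
\item Suppose $\hat\mu_i(t-1)\le y$. If all signs are negative, then all samples
are at most $y$, and the round is counted by Lemma 1(b) for $i^+$.
\end{itemize}
Taking expectations and summing over $t$ gives
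$\frac18\,\E\,\#\{L(t)=i\}\le c(\eps)$. \done

\head{Theorem 3.} Every round with positive regret is of one of three kinds.
\begin{enumerate}
\item A cluster $C\ne C^*$ is selected, in a draw that offers $C^*$. The cost is
at most $\Delta_C$.
\item The leader is $i^*$ and an arm $i\in\Nb(i^*)$ is selected, in a draw that
offers $i^*$. The cost is $\Delta_i$.
\item The leader lies in $C^*\setminus\{i^*\}$. The cost is at most
$\Delta_{C^*}$.
\end{enumerate}
Lemma 1(c) counts the first two kinds and Lemma 3 counts the third. Thus, for
every $T\ge1$,
\[
\E[R(T)]\le\sum_{C\ne C^*}\Delta_C\,H(\Delta'_C)
+\sum_{i\in\Nb(i^*)}\Delta_i\,H(\Delta_i)
+8\Delta_{C^*}\sum_{i\in C^*\setminus\{i^*\}}c(\delta_i/3).
\]
Substituting \eqref{H} completes the proof. \done

\section{Proofs of Propositions 1 and 2}
\head{Proposition 1.} On this instance the three algorithms coincide. Generate
the rewards of the two arms in advance, as independent lists. Fix $s\ge1$ such
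that $v=(s+1)\operatorname{Var}(m_{1,s})>1$. Under the empirical rule, $s=1$
gives $v=2\sigma^2$. Under the posterior rule, $v=s\sigma^2/(s+1)$, so any large
$s$ works. For $T>s$ put $\ell=\sqrt{2\log T}$, and consider four independent
events.
\begin{enumerate}
\item $m_{1,s}\le-1-\ell/\sqrt{s+1}$. This is a Gaussian deviation of
$\ell/\sqrt v+O(1)$ standard deviations, so its probability is $T^{-1/v-o(1)}$.
\item $Z_1(t)\le\ell$ for all $t\le T$. Its probability is at least
$(1-1/T)^T\ge1/4$.
\item $S_{2,k}\ge0$ for all $k$. Its probability is a positive constant, because
this random walk has positive drift.
\item $Z_2(t)>-\sqrt{t-s}$ for all $t>s$. Its probability is at least
$\prod_{k\ge1}(1-e^{-k/2})>0$.
\end{enumerate}
Suppose all four occur. In a round $t\le T$ with $N_1(t-1)=s$ we have
$N_2(t-1)+1=t-s$, and hence $\eta_1(t)\le-1<\eta_2(t)$. So arm 1 is played at
most $s$ times, and $R(T)\ge T-s$. This proves the claim with $\alpha=1-1/v$.
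\done

\head{Proposition 2.} Run the algorithm forever. The proofs above use parts (a)
and (b) of Lemma 1 for finitely many pairs $(j,\eps)$, which do not depend on
$T$. Let $W_t$ be the sum, over these pairs, of
\[
\sum_{s=0}^{N_j(t-1)}\big(\mathbf 1\{m_{j,s}>\hi_j+\eps\}+\rho_s\big),
\]
where $\rho_s$ denotes the odds for that pair. Then $W_t$ is nondecreasing and is
known before round $t$.

If $j$ is selected infinitely often, the strong law of large numbers for its
finitely many arms gives $\lo_j-\eps\le m_{j,s}\le\hi_j+\eps$ for all large $s$.
For such $s$ the indicator vanishes and $\rho_s\le2e^{-(s+1)\eps^2/2}$. Hence
$\sup_tW_t<\infty$ almost surely. Choose $w$ so that $G=\{\sup_tW_t\le w\}$ has
probability at least $1-\beta$.

Now count only the rounds with $W_t\le w$. The conditional estimates in Lemmas 1
and 3 are unchanged, because $W_t$ belongs to the past. The count in Lemma 1(a)
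and the sum over $t$ in \eqref{odds} are now each at most $w$ on every sample
path. These were the only places where Fact 1, and hence the variance condition,
was used. So the regret bounds hold for the counted rounds, with $2w$ in place of
$c(\eps)$. On $G$ every round is counted. \done

\end{document}
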